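# Generate-and-Select with an Informed Generator: Minimax Selection Error for Top-$k$ Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

In generate-and-select (GaS) Bayesian optimization, a language model reads the $k$ best evaluations so far and adds candidates to a growing pool, from which an acquisition rule selects. The existing bound on the selection error assumes that the generator knows nothing about the objective that the surrogate does not. We study generators that may know the objective exactly. We assume an objective of RKHS norm at most one, unit Gaussian noise, one evaluation per round, and polynomially many proposals. We give a polynomial-time rule with selection error $\widetilde O(\sqrt{T\Gamma}+k)$ over $T$ rounds, where $\Gamma$ is the information gain of the pool actually generated. For linear objectives in dimension $2\le d\le T$ and every $k\le T$, we prove that the minimax selection error is

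$$\widetilde\Theta\Big(\sqrt{dT}+\min\{d^{1/3}k^{2/3},\ d^{3/4}k^{1/2}\}\Big).$$

An informed, adaptive generator therefore costs only logarithmic factors more than a fixed pool up to $k=\max\{d^{1/4}T^{3/4},T/\sqrt d\}$. Beyond this length, the worst-case error of every acquisition rule grows polynomially in $k$, even if the context shows only ranks.

## 1. Introduction

Sharma, Frazier and Astudillo (2026) propose GaS as a decoupled way to combine large language models (LLMs) with Bayesian optimization (BO). They split its regret into support, discovery and selection errors, and bound the last by $\widetilde O(\sqrt{T\Gamma_T})$. Their interpretation is that the generator supplies a smaller search space, inside which BO runs at its usual rate.

Two features of that bound limit this interpretation. First, the surrogate must be the correct posterior given the generator's side information, although one uses an LLM because it knows things the surrogate does not. Second, $\Gamma_T$ is measured over everything the generator could ever propose, which may be the whole domain.

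Removing the first assumption creates a real difficulty. A generator that knows the objective and sees the evaluations can infer the noise, and then propose candidates on which the surrogate is wrong. For arbitrary history-dependent menus of polynomial size, the minimax regret of linear bandits with $T\ge d^2$ rises from $\sqrt{dT}$ to $d^{3/4}\sqrt T$, up to logarithms (Jin, 2026). GaS has more structure, since its pool accumulates and its generator sees only the top $k$ evaluations.

We therefore ask: *when can a pool built by an informed, adaptive generator be searched as efficiently as a pool fixed in advance?*

**Contributions.** In the model of Section 2, we prove the following.

- For every kernel and every generator, a polynomial-time variant of GP-UCB has selection error $\widetilde O(\mathbb E\sqrt{T\Gamma_T(\mathcal X_T)}+k)$, where $\mathcal X_T$ is the final pool. An inefficient variant improves the dependence on $k$ (Theorem 1).
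- For linear objectives, the improved bound is optimal up to logarithms for every $k$. The lower bound needs only ranks and one proposal per round (Theorem 2 and Corollary 3).
- When the context holds the whole history and $d\le T\le d^{5/2}$, the minimax rate is $d^{1/3}T^{2/3}$. Cumulative pools thus have a rate that differs from those of both fixed pools and arbitrary menus.

Related work is discussed in Appendix A.

## 2. Problem setting

**Optimization objective.** A known feature map $\phi$ sends the domain into the unit ball of a Hilbert space. The objective is $f(x)=\langle\theta,\phi(x)\rangle$ with $\|\theta\|\le1$, so $|f|\le1$.

In round $t=1,\dots,T$, the generator proposes between $1$ and $r$ candidates, with repeats allowed. The pool $\mathcal X_t$ contains all proposals so far. The selector picks $x_t\in\mathcal X_t$ and observes $y_t=f(x_t)+\xi_t$, where the $\xi_t$ are independent $\mathcal N(0,1)$ variables. We take $T\ge3$ and $1\le k\le T$. The selector knows $T$, $k$ and $r$.

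**Generative model.** The generator is any randomized procedure that knows $f$ and remembers its earlier contexts and proposals. Its randomness, the selector's randomness and the noise are independent. Before proposing, it receives one of two contexts.

- The *ranked context* lists, in order, the inputs of the $\min\{k,t-1\}$ evaluations with the largest observed values. The values are hidden, as in the method of Sharma et al. Repeated evaluations of a point count separately.
- The *rich context* also shows those values, the whole sequence $x_1,\dots,x_{t-1}$, and any estimates the selector has published.

**Information gain.** For a set $A$, let

$$\Gamma_n(A)=\sup_{x_1,\dots,x_n\in A}\tfrac12\log\det\Big(I+\sum_{i\le n}\phi(x_i)\phi(x_i)^\top\Big).$$

For a sequence in $A$, write $V_i=I+\sum_{i'<i}\phi(x_{i'})\phi(x_{i'})^\top$ and $\sigma_i(x)=\|\phi(x)\|_{V_i^{-1}}$. Since $u\le2\log(1+u)$ on $[0,1]$, we have the standard bound (Srinivas et al., 2010)

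$$\sum_{i\le n}\sigma_i^2(x_i)\le2\log\det V_{n+1}\le4\Gamma_n(A).\tag{1}$$

**Key problem.** We want to minimize the selection error

$$R_{\rm sel}(T)=\mathbb E\sum_{t=1}^T\Big(\max_{x\in\mathcal X_t}f(x)-f(x_t)\Big).$$

We call the sum inside the expectation the *loss*. Throughout, $\ell=\log(rT)$, tildes hide powers of $\ell$, and $c,C$ are positive universal constants.

## 3. Method: Selection with corrected estimates

Noise can reach the generator through the observations in its context and through the selector's choices. The method controls both routes and leaves the top-$k$ rule unchanged.

### 3.1. Overview

Set

$$B=\lceil4\log T\rceil,\qquad h=\sqrt{2\log(2B)},\qquad p=\mathbb P(\mathcal N(0,1)>h+3),$$

$$t_0=\min\Big\{T,\Big\lceil\frac{2k+8\log T}{p}\Big\rceil\Big\},\qquad n=\Big\lfloor\frac{T-t_0}{B^2}\Big\rfloor.$$

1. **Burn-in.** For $t_0$ rounds, select arbitrarily or use the rule of Appendix B. This fills the context with large observations. The selector does not use these data again.
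2. **Main phase.** Run $n$ steps of $B^2$ rounds each. Step $i$ selects a point $\bar x_i$ from the pool available in its first round and evaluates it throughout the step.

Leftover rounds are played arbitrarily.

### 3.2. Quiet blocks

Split each step into $B$ blocks of $B$ evaluations. A block is *quiet* if none of its observations exceeds the block mean by more than $h$. The *chosen block* is the first quiet block, or the first block if none is quiet. Let $\bar y_i$ be its mean plus independent $\mathcal N(0,1-1/B)$ noise.

A Gaussian sample mean is independent of its residuals, so $\bar y_i-f(\bar x_i)$ is exactly standard normal. We will show that, with high probability, no chosen block ever enters the context.

### 3.3. Acquisition-based selection

We define the rule for $n$ steps, menus of size at most $N$, and failure probability $\delta$. In GaS, $N=rT$ and $\delta=1/T$. Put

$$Q=nN,\quad J=\lfloor\log_2n\rfloor+2,\quad\Lambda=\log\frac{20nJQ}{\delta},\quad\lambda=\sqrt{40\Lambda},\quad\beta=1+(J+1)^{3/2}\lambda.$$

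**Copies.** After observing $\bar y_i$, draw independent standard normals $z_{i0},\dots,z_{iJ}$ with average $\bar z_i$, and set

$$Y_j(i)=\frac{\bar y_i}{\sqrt{J+1}}+z_{ij}-\bar z_i,\qquad j=0,\dots,J.$$

**Corrections.** Maintain vectors $c_0,\dots,c_{J-1}\in\mathbb R^n$, which start at zero and are never reset. At step $i$, form $V_i$ and $\sigma_i$ from $\bar x_1,\dots,\bar x_{i-1}$. Process each candidate $x$ of the menu in turn.

1. Let $a\in\mathbb R^n$ have entries $\langle\phi(\bar x_{i'}),V_i^{-1}\phi(x)\rangle$ for $i'<i$ and zero otherwise. These are the usual GP regression weights. If $a=0$, return $\widetilde\mu_i(x)=0$. Otherwise set $v=a/\|a\|$.
2. For each $j<J$, while $|\langle v,Y_j-Y_{j+1}-c_j\rangle|>\lambda$, add $\pm\lambda v$ to $c_j$, using the sign of this inner product.
3. Return $\widetilde\mu_i(x)=\sqrt{J+1}\,\langle a,\,Y_0-\sum_{j<J}c_j\rangle$.

**Selection.** Publish these estimates and choose $\bar x_i$ to maximize $\widetilde\mu_i(x)+\beta\sigma_i(x)$.

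Only observed coordinates of $Y_j$ are used, and each loop can be carried out by one rounding operation. The rule needs polynomially many arithmetic operations and kernel evaluations.

## 4. Main results

Write

$$\Psi(\gamma,k)=\min\{\gamma^{1/3}k^{2/3},\ \gamma^{3/4}k^{1/2}\}.$$

**Theorem 1 (Upper bound).** *In the model of Section 2, consider any objective and any generator with rich contexts.*

*(a) With an arbitrary burn-in, the method of Section 3 satisfies*

$$R_{\rm sel}(T)\le C\ell^3\Big(\mathbb E\sqrt{T\,\Gamma_T(\mathcal X_T)}+k\Big).$$

*(b) Suppose $\Gamma_T(\mathcal X_T)\le\gamma$ almost surely for a known $\gamma\ge1$. With the burn-in of Appendix B,*

$$R_{\rm sel}(T)\le C\ell^3\big(\sqrt{\gamma T}+\Psi(\gamma,k)\big).$$

**Theorem 2 (Lower bound).** *Let the domain be the unit ball of $\mathbb R^d$, with $\phi(x)=x$ and $2\le d\le T$. For every selector, there are an objective with $\|\theta\|\le1$ and a generator with ranked contexts and one proposal per round such that*

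$$R_{\rm sel}(T)\ge c\Big(\sqrt{dT}+\frac{\Psi(d,k)}{\log^2T}\Big).$$

The proofs are in Appendices C and D. In $\mathbb R^d$ we may take $\gamma=d\log(1+T)$, so the two bounds match.

**Corollary 3 (Minimax rate).** *On the domain of Theorem 2, for either type of context and any $r\ge1$,*

$$\inf_{\rm selector}\ \sup_{f,\ \rm generator}R_{\rm sel}(T)=\widetilde\Theta\big(\sqrt{dT}+\Psi(d,k)\big).$$

**Interpretation.** Let $k^*=\max\{d^{1/4}T^{3/4},T/\sqrt d\}$. For $k\le k^*$, the rate is the fixed-pool rate $\sqrt{dT}$. For $k\ge k^*$, it is larger by a factor of at least $\sqrt{k/k^*}$, up to logarithms. Hiding the numerical scores does not change the minimax rate, but limiting the number of exemplars does.

The upper bound leaves the generator well informed about the search. It may see every selected point and every estimate $\widetilde\mu_i(x)$. With high probability, each estimate is within $\beta\sigma_i(x)$ of $f(x)$.

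## 5. Conclusion

With moderately long top-$k$ contexts, selection from a generated pool obeys the same information-gain bound as selection from a fixed pool, whatever the generator knows. With very long contexts this can fail for every acquisition rule. For linear objectives we have located the transition up to logarithms.

The analysis uses Gaussian noise of known variance and repeated evaluations. The constants are large, the burn-in of Theorem 1(b) is not computationally efficient, and we prove optimality only for the linear kernel. The results concern selection error. Longer contexts may still speed up discovery.

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

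A. Blum and M. Hardt. The Ladder: A reliable leaderboard for machine learning competitions. *ICML*, 2015.

S. R. Chowdhury and A. Gopalan. On kernelized multi-armed bandits. *ICML*, 2017.

W. Chu, L. Li, L. Reyzin, and R. Schapire. Contextual bandits with linear payoff functions. *AISTATS*, 2011.

C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.

T. Fauvel, F. Pavone, T. Guillou, P. Redon Muñoz, and C. Geoffroy. Bayesian optimization on amortized search space. arXiv:2611.26459, 2026.

A. Gupta, A. Roth, and J. Ullman. Iterative constructions and private data release. *TCC*, 2012.

M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.

S. Iwazaki. Nearly optimal algorithms for adversarial kernelized bandits. arXiv:2605.10299, 2026.

T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.

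T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. *COLT*, 2023.

D. G. Rasines and G. A. Young. Splitting strategies for post-selection inference. *Biometrika*, 2023.

X. Ren, A. Nie, T. Xie, and C.-A. Cheng. POLCA: Stochastic generative optimization with LLM. arXiv:2603.14769, 2026.

S. Sharma, P. I. Frazier, and R. Astudillo. Generate-and-Select: A simple framework for Bayesian optimization with LLM proposals. 2026.

N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*, 2010.

M. Valko, N. Korda, R. Munos, I. Flaounas, and N. Cristianini. Finite-time analysis of kernelised contextual bandits. *UAI*, 2013.

Y.-X. Wang, J. Lei, and S. Fienberg. A minimax theory for adaptive data analysis. arXiv:1602.04287, 2016.

Y.-J. Zhang, H. Qiu, J. Scarlett, and K. Jamieson. Near-optimal regret in adversarial kernel bandits. arXiv:2605.26585, 2026.

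## A. Related work

### A.1. Optimization over generated candidates

The protocol and the notion of selection error come from Sharma et al. (2026). Their bound is Bayesian and conditions the surrogate on the generator's information. Ours assumes a norm bound and allows the generator any knowledge of the objective. Fauvel et al. (2026) study how restricting the search space trades information gain against bias. Ren et al. (2026) analyze noisy LLM-driven search with a separate confidence bound for each candidate.

### A.2. Bandits with changing action sets

For finite menus chosen independently of the noise, the rates $\widetilde O(\sqrt{dT})$ and $\widetilde O(\sqrt{T\Gamma_T})$ are classical (Chu et al., 2011; Valko et al., 2013). Self-normalized confidence bounds allow adaptive menus and give $\widetilde O(d\sqrt T)$ and $\widetilde O(\Gamma_T\sqrt T)$ (Abbasi-Yadkori et al., 2011; Chowdhury and Gopalan, 2017). Lattimore (2023) shows that designs adapted to the raw observations can require wider intervals.

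The closest work is Jin (2026), who obtains the minimax rate $K^{1/4}\sqrt{dT}$ for fully adaptive menus of size $K\le d$ and $T\ge d^2$. The exponent $3/4$ for larger polynomial-size menus is also due to that work. Appendix B includes a proof of the kernel version that we need. A lower bound for arbitrary menus does not transfer to cumulative pools, and Proposition 6 gives a smaller rate when $T<d^{5/2}$.

### A.3. Adaptive data analysis

The corrections of Section 3.3 combine three known ideas: Gaussian data splitting (see Rasines and Young, 2023), updating a hypothesis only on large discrepancies (Hardt and Rothblum, 2010; Gupta et al., 2012), and union bounds over short transcripts (Blum and Hardt, 2015; Dwork et al., 2015). Wang et al. (2016) prove a polynomial cost of adaptivity for a class of noise-adding procedures. The corrections here are not of that form.

### A.4. Learning with expert advice

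Appendix B uses Exp4 and switching experts (Auer et al., 2002), together with the conversion of mistake bounds into experts due to Ben-David et al. (2009). Exponential weights for kernel bandits are developed by Iwazaki (2026) and Zhang et al. (2026).

## B. Acquisition rules for the burn-in

In this section the horizon is $n\le T$ and the generator may see the entire history. We assume $\Gamma_n(\mathcal X_n)\le\gamma$ almost surely, where $\gamma\ge1$ is known.

### B.1. Exponential weights over the pool

**Lemma 4.** *Let $S$ be the second-moment operator of $\phi(x)$ under a distribution on a finite set $A$. Then $\operatorname{tr}\big(S(S+I/n)^{-1}\big)\le6\Gamma_n(A)$.*

*Proof.* Choose $n$ points of $A$, each maximizing the current $\sigma_i$, and let $V=V_{n+1}$. Variances decrease with $i$, so (1) gives $\|\phi(x)\|_{V^{-1}}^2\le4\Gamma_n(A)/n$ on $A$.

Take a unit eigenvector $v$ of $S$ with eigenvalue $\mu$, and put $b=\langle v,V^{-1}v\rangle\in[0,1]$. Then

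$$\frac{n\mu}{1+n\mu}\le\min\{1,n\mu\}\le(1-b)+n\mu b.$$

Summing over an eigenbasis bounds the trace by

$$\operatorname{tr}(I-V^{-1})+n\operatorname{tr}(SV^{-1})\le\log\det V+4\Gamma_n(A)\le6\Gamma_n(A).\qquad\square$$

Consider countably many experts with prior $\pi$. Expert $e$ recommends $x_t^e\in\mathcal X_t$. Let $b_t:\mathcal X_t\to[0,2]$ be a bonus and put $g_t=f+b_t$. Recommendations and bonuses are functions of what the selector has seen before choosing $x_t$.

**Lemma 5.** *For each $H\ge1$ there is a selector with the following property. If $e^*$ is a random expert, possibly depending on the whole run, and $\mathbb E\log(1/\pi(e^*))\le H$, then*

$$\mathbb E\sum_{t\le n}\big(g_t(x_t^{e^*})-g_t(x_t)\big)\le170\sqrt{\gamma nH}.$$

*Proof.* Each term is at most $4$, so assume $H\le n$. Let $\eta=\sqrt{H/(\gamma n)}$ and $\alpha=\eta/15$. In round $t$, follow an expert drawn with probability proportional to $\pi(e)\exp(\alpha\sum_{s<t}\widehat g_s(x_s^e))$, where $\widehat g$ is defined below.

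Let $p_t$ be the resulting law of $x_t$ and $S_t$ its second-moment operator. Put

$$A_t=S_t+\eta^2\gamma I,\qquad\nu(x)=\|\phi(x)\|_{A_t^{-1}}^2,\qquad u(x)=\gamma+\nu(x).$$

Then $\eta^2u\le2$. Since $\eta^2\gamma\ge1/n$, Lemma 4 gives $\sum_xp_t(x)u(x)\le7\gamma$.

Let $Z(x)=\langle\phi(x),A_t^{-1}\phi(x_t)\rangle y_t$, and let $\bar Z$ be $Z$ clipped to $[-1/\eta,1/\eta]$. Define

$$W=\bar Z+b_t,\qquad\widehat g_t=W+6\eta u.$$

Both $|\alpha W|$ and $|\alpha\widehat g_t|$ are at most $1$.

Write $\mathbb E_t$ for expectation given everything before $x_t$ is drawn. For each $x$,

$$\mathbb E_tZ^2\le2\nu,\qquad|\mathbb E_tZ-f(x)|=\eta^2\gamma\,|\langle\theta,A_t^{-1}\phi(x)\rangle|\le\eta\sqrt{\gamma\nu}\le\eta u/2.$$

Clipping changes the mean by at most $\eta\mathbb E_tZ^2$. Hence $|\mathbb E_tW-g_t|\le3\eta u$ and $\mathbb E_tW^2\le8u$. It follows that

$$\mathbb E_t\widehat g_t\le g_t+9\eta u,\qquad\mathbb E_t\widehat g_t^{\,2}\le160u.\tag{2}$$

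Using $e^z\le1+z+z^2$ for $|z|\le1$, we also get

$$\mathbb E_te^{\alpha(g_t-\widehat g_t)}\le\exp(3\alpha\eta u+8\alpha^2u-6\alpha\eta u)\le1.$$

Thus $\sum_e\pi(e)\exp\big(\alpha\sum_t(g_t-\widehat g_t)(x_t^e)\big)$ has expectation at most $1$. Keeping the term $e^*$ and applying Jensen's inequality gives

$$\mathbb E\sum_t(g_t-\widehat g_t)(x_t^{e^*})\le H/\alpha.\tag{3}$$

In round $t$, the logarithm of the total expert weight increases by at most $\sum_xp_t(x)(\alpha\widehat g_t(x)+\alpha^2\widehat g_t(x)^2)$. The final total is at least the weight of $e^*$. By (2),

$$\mathbb E\sum_t\widehat g_t(x_t^{e^*})\le H/\alpha+\mathbb E\sum_tg_t(x_t)+7\gamma n(9\eta+160\alpha).$$

Adding (3) gives the bound $30H/\eta+140\eta\gamma n=170\sqrt{\gamma nH}$. □

### B.2. Two families of experts

**Proposition 6 (Burn-in).** *There is a selector with $R_{\rm sel}(n)\le C\sqrt\ell\,\Psi(\gamma,n)$.*

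*Proof.* Number the proposals in order of arrival. An expert is a finite word over an alphabet of size $M\le2rn^2$, with prior $\pi(e)=\frac12(2M)^{-|e|}$. Thus $\log(1/\pi(e))\le C\ell(1+|e|)$. Each letter names a round and a proposal. It is executed in that round, or ignored if it cannot be executed. The selector uses whichever family below gives the smaller bound.

*Switching experts.* Assume $\gamma\le n$, since otherwise $2n\le2\gamma^{1/3}n^{2/3}$. An expert begins by recommending the first proposal, and each letter switches its recommendation. Take $b_t=0$ and $\varepsilon=(\gamma/n)^{1/3}$.

Let $e^*$ switch to the best pool point whenever its recommendation is more than $\varepsilon$ worse. Its recommendation stays available because the pool accumulates. Each switch raises its value by more than $\varepsilon$, so $|e^*|\le2/\varepsilon$. Lemma 5 gives

$$R_{\rm sel}(n)\le\varepsilon n+C\sqrt{\gamma n\ell/\varepsilon}\le C\sqrt\ell\,\gamma^{1/3}n^{2/3}.$$

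*Correcting experts.* Let $\rho=\gamma^{1/4}$ and $b_t=\min\{2,2\rho\sigma_t\}$. An expert keeps a vector $w$, initially zero. Each letter also carries a sign, and adds $\pm\rho V_t^{-1}\phi(x)/\sigma_t(x)$ to $w$ for the named proposal $x$. The expert then recommends a maximizer of $\langle w,\phi(x)\rangle+\rho\sigma_t(x)$. After the round it makes the least-squares update

$$w\leftarrow w+V_{t+1}^{-1}\phi(x_t)\big(y_t-\langle w,\phi(x_t)\rangle\big).$$

Let $e^*$ make a correction toward the truth as long as some pool point has $|\langle w-\theta,\phi(x)\rangle|>\rho\sigma_t(x)$. Each correction lowers the potential $\|w-\theta\|_{V_t}^2$ by at least $\rho^2$. After the least-squares update, the potential is

$$\|V_t(w-\theta)+\xi_t\phi(x_t)\|_{V_{t+1}^{-1}}^2,$$

where $w$ is the vector before that update. Its conditional mean is at most $\|w-\theta\|_{V_t}^2+\sigma_t^2(x_t)$. The potential starts at no more than $1$, so (1) gives

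$$\mathbb E|e^*|\le(1+4\gamma)/\rho^2\le5\sqrt\gamma.$$

After its corrections, $e^*$ has valid confidence bounds on the pool. Hence $g_t(x_t^{e^*})\ge\max_{\mathcal X_t}f$. Lemma 5 and (1) give

$$R_{\rm sel}(n)\le\mathbb E\sum_tb_t(x_t)+C\sqrt{\gamma^{3/2}n\ell}\le4\rho\sqrt{\gamma n}+C\sqrt\ell\,\gamma^{3/4}\sqrt n.\qquad\square$$

## C. Regret analysis

### C.1. Setup

We first study Section 3.3 when the noises $\bar y_i-f(\bar x_i)$ are independent standard normals. Let $F(i)=f(\bar x_i)$ and $g_j=Y_j-F/\sqrt{J+1}$. The $g_j$ depend only on these noises and on the $z_{ij}$. They are jointly Gaussian, with

$$\operatorname{Cov}(g_j(i),g_{j'}(i))=\frac1{J+1}+\mathbf 1\{j=j'\}-\frac1{J+1}.$$

Thus $g_0,\dots,g_J$ are independent standard Gaussian vectors in $\mathbb R^n$.

Level $j$ of the correction loop uses only $D_j=g_j-g_{j+1}$. After the $q$-th unit vector $v_q$ is processed, define

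$$e_q=\Big\langle v_q,\ g_0-\sum_{j<J}c_j\Big\rangle.$$

The corresponding estimate is

$$\widetilde\mu_i(x)=\langle a,F\rangle+\sqrt{J+1}\,\|a\|\,e_q.\tag{4}$$

### C.2. Accuracy of the corrected estimates

**Lemma 7.** *Let $\omega$ be independent of $g_0,\dots,g_J$. Suppose at most $Q$ unit vectors are processed, and that each $v_q$, as well as the decision to stop, is a function of $\omega,e_1,\dots,e_{q-1}$. With probability at least $1-\delta$, $|e_q|\le(J+1)\lambda$ for all $q$.*

*Proof.* Record the corrections at level $j$ as a word $S_j$ over $[Q]\times\{\pm\}$, and let $M_j$ be its length. Take $S_J$ to be empty.

*Counting corrections.* Each correction lowers $\|D_j-c_j\|^2$ by at least $\lambda^2$. Let $u_j$ be the direction of the final $c_j$, or zero if $c_j=0$. Then

$$\lambda^2M_j\le2\langle D_j,c_j\rangle-\|c_j\|^2\le\langle D_j,u_j\rangle^2.\tag{5}$$

Except with probability $2nJe^{-\Lambda}$, every coordinate of every $D_j$ lies in $[-\lambda,\lambda]$. In that case $M_j\le n$ for all $j$.

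*Replays.* Fix $1\le j\le J-1$ and three words of total length $M$. Replay the interaction with the corrections at levels $j-1,j,j+1$ dictated by these words, and with the other levels run as usual. If $j=J-1$, the third word is empty. The replay uses neither $g_j$ nor $g_{j+1}$, so its final direction $u_j$ is independent of $D_j\sim\mathcal N(0,2I)$. Therefore

$$\mathbb P\Big(\langle D_j,u_j\rangle^2>4\big(\Lambda+M\log(4Q)\big)\Big)\le2e^{-\Lambda}(4Q)^{-M}.$$

The sum of $(4Q)^{-|S|}$ over all words $S$ is $2$. A union bound over triples of words therefore costs at most $16e^{-\Lambda}$ for each $j$.

When the dictated words are the true ones, the replay equals the true run. Since $\log(4Q)\le\Lambda$ and $\lambda^2=40\Lambda$, outside these failure events (5) gives

$$M_j\le\frac{1+M_{j-1}+M_j+M_{j+1}}{10},\qquad1\le j\le J-1.$$

The integers $m_j=\max_{j'\ge j}M_{j'}$ then satisfy $m_j\le(1+3m_{j-1})/10$, and hence $m_j\le m_{j-1}/2$. Because $m_0\le n<2^{J-1}$, we conclude that $M_{J-1}=0$.

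*The last copy.* Consider the replay in which level $J-1$ makes no corrections and the other levels run as usual. It does not use $g_J$. Except with probability $2Qe^{-\Lambda}$, all its queries satisfy $|\langle v_q,g_J\rangle|\le\lambda$. When $M_{J-1}=0$, this replay is the true run, and

$$|e_q|=\Big|\langle v_q,g_J\rangle+\sum_{j<J}\langle v_q,D_j-c_j\rangle\Big|\le(J+1)\lambda.$$

The total failure probability is at most $(2nJ+16J+2Q)e^{-\Lambda}\le\delta$. □

### C.3. Selection when observations are withheld

**Proposition 8.** *Suppose each menu $A_i$ has at most $N$ points and is a function of $f$, the earlier selected points, the earlier estimates, and a variable $\omega$ independent of the $g_j$. The menus need not be nested. With probability at least $1-\delta$, all estimates satisfy $|\widetilde\mu_i(x)-f(x)|\le\beta\sigma_i(x)$, and*

$$\sum_{i\le n}\Big(\max_{A_i}f-f(\bar x_i)\Big)\le4\beta\sqrt{n\,\Gamma_n\Big(\bigcup_iA_i\Big)}.$$

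*Proof.* Fix $f$. By (4) and induction, $\omega$ and $e_1,\dots,e_{q-1}$ determine all earlier estimates, selections and menus, and hence the next query. So Lemma 7 applies.

The regression weights satisfy

$$\|a\|^2=\langle\phi(x),V_i^{-1}(V_i-I)V_i^{-1}\phi(x)\rangle\le\sigma_i^2(x),$$

$$|\langle a,F\rangle-f(x)|=|\langle\theta,V_i^{-1}\phi(x)\rangle|\le\sigma_i(x).$$

With (4), this proves the confidence bounds. The regret of step $i$ is then at most $2\beta\sigma_i(\bar x_i)$. Apply Cauchy–Schwarz and (1). □

**Interpretation.** Under Gaussian noise, menus may depend on the objective and on all past actions at only logarithmic cost. The polynomial cost of adaptive menus requires access to the observations.

### C.4. Proof of Theorem 1

**Burn-in.** We have $p\ge(2\pi)^{-1/2}e^{-(h+4)^2/2}\ge ce^{-h^2}\ge c/B^2$. Hence $t_0\le Ck\ell^3$. An arbitrary burn-in costs at most $2t_0$. Under the assumption of part (b), Proposition 6 reduces this to $C\ell^3\Psi(\gamma,k)$. Leftover rounds cost at most $2B^2$, so we may assume $n\ge1$.

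**An auxiliary process.** Let $\zeta_i$ be the mean noise in the chosen block of step $i$. Let $\omega$ collect the generator's randomness, all burn-in noise and randomness, the noise residuals of all blocks, and the mean noises of all unchosen blocks.

Block means are independent of residuals, and the chosen block is determined by residuals. Therefore the $\zeta_i$ are independent $\mathcal N(0,1/B)$ variables, independent of $\omega$.

On the same probability space, run an auxiliary process in which observations from chosen blocks are never admitted to the top-$k$ list. Its pools are functions of $f$, $\omega$, and the earlier selected points and estimates. Proposition 8 applies to it.

**Coupling.** Consider three events.

1. At least $k$ burn-in noises exceed $h+3$. Their expected number is at least $2k+8\log T$, so a Chernoff bound gives failure probability at most $1/T$.
2. Every step has a quiet block. A block fails to be quiet with probability at most $Be^{-h^2/2}=1/2$, so this event fails with probability at most $n2^{-B}\le1/T$.
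3. Every $\zeta_i$ is at most $1$. This fails with probability at most $ne^{-B/2}\le1/T$.

On these events, at least $k$ burn-in observations exceed $h+2$, and every observation in a chosen block is at most $h+2$. Chosen blocks therefore never enter the true top-$k$ list. By induction over rounds, the two processes coincide.

**Main phase.** The pool maximum is nondecreasing and rises by at most $2$ in total. Using the pool from the first round of each step therefore costs at most $2B^2$ altogether. With probability at least $1-4/T$, the loss in the main phase is at most

$$4\beta B^2\sqrt{n\Gamma_T(\mathcal X_T)}+2B^2\le4\beta B\sqrt{T\Gamma_T(\mathcal X_T)}+2B^2.$$

The failure event contributes at most $8$ in expectation. Since $\beta B\le C\ell^3$, both parts follow. □

## D. Lower bound

The generator improves the pool in stages. Each stage hides one good candidate among decoys. The good candidate leans toward the current posterior error, and the decoys have the same predictive distribution. The selector must then search for it with fresh evaluations.

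### D.1. Finding a hidden index

We use the standard change-of-measure argument of Auer et al. (2002).

**Lemma 9.** *Let $\iota$ be uniform on $[K]$. Suppose evaluations return $f^\circ(x)+\Delta_\iota(x)$ plus standard normal noise, where $f^\circ$ and the $\Delta_i$ are fixed and $\frac1K\sum_i\Delta_i(x)^2\le v$ for every available $x$. Any guess based on at most $\tau$ adaptive evaluations equals $\iota$ with probability at most $1/K+\sqrt{\tau v}/2$.*

*Proof.* Let $P_i$ be the law of the run when $\iota=i$, and $P_0$ its law with no perturbation. Then $\mathrm{KL}(P_0\|P_i)=\frac12\mathbb E_0\sum_t\Delta_i(x_t)^2$, whose average over $i$ is at most $\tau v/2$. By Pinsker's inequality,

$$P_i(\text{guess}=i)\le P_0(\text{guess}=i)+\sqrt{\mathrm{KL}(P_0\|P_i)/2}.$$

Average over $i$ and use concavity. □

**The term $\sqrt{dT}$.** Let $K=\min\{d,\lceil T/2\rceil\}\ge2$. Propose the first $K$ coordinate vectors in the first $K$ rounds, and repeat one of them afterwards. Let $\theta$ be $\frac12\sqrt{K/T}$ times a uniformly random one of these vectors. By Lemma 9, each round from $K$ onward misses the optimum with probability at least $1/4$. Hence some choice of $\theta$ has

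$$R_{\rm sel}(T)\ge\sqrt{KT}/16\ge\sqrt{dT}/23.\tag{6}$$

### D.2. Recovering values from ranks

Let $\Phi$ be the standard normal distribution function. For $n\ge2$, put

$$G_n(u)=\sum_{t\le n}\Phi(u-f(x_t)).$$

Define $q_{n,i}$ by $G_n(q_{n,i})=i$ for $i\le(n+1)/2$, and by $G_n(q_{n,i})=i-1$ for the other $i\le n$. A generator that knows $f$ and the evaluated inputs can compute these numbers. Let $y_{(1)}<\dots<y_{(n)}$ be the first $n$ observations in sorted order.

**Lemma 10.** *Suppose $|f|\le1$. There is a universal $C_1$ such that, for every selector and generator, with probability at least $0.99$,*

$$\sum_{i\le n}(y_{(i)}-q_{n,i})^2\le W:=C_1\log^2T\qquad\text{for all }2\le n\le T.$$

*Proof.* Choose $R=C\sqrt{\log T}$ so that all $|y_t|\le R$ with probability at least $0.995$. Since $1\le G_n(q_{n,i})\le n-1$, we can also ensure $|q_{n,i}|\le R$.

Let $N_n(u)=\#\{t\le n:y_t\le u\}$. For fixed real $u$ and $z$, the process $\exp(zN_n(u)-(e^z-1)G_n(u))$ is a supermartingale. Take $b=C\log T\ge1$. By a union bound, with probability at least $0.995$,

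$$zN_n(u)\le(e^z-1)G_n(u)+b\tag{7}$$

for all $n\le T$, all $u$ in a grid of spacing $1/T$ covering $[-R,R]$, and all $z=\pm\sqrt{b/i}$ with $i\le T$. Enlarging $b$, we include the same inequalities for the reflected observations $-y_t$.

Fix $100b\le i\le(n+1)/2$ and let $z=\sqrt{b/i}\le0.1$. Let $u^-\le y_{(i)}\le u^+$ be neighboring grid points, so $N_n(u^-)\le i\le N_n(u^+)$. Apply (7) with $z$ at $u^+$ and with $-z$ at $u^-$. This gives

$$G_n(u^+)\ge i\,\frac{1-z}{1+z},\qquad G_n(u^-)\le i\,\frac{1+z}{1-z}.$$

Across one grid cell, $G_n$ changes by at most $1\le zi$. Therefore $G_n(y_{(i)})/i\in[1-3z,1+4z]$, and

$$|\log G_n(y_{(i)})-\log G_n(q_{n,i})|\le4z.$$

Between these two points, $G_n(u)\le1.4i\le0.8n$, which forces $u\le2$. The ratio $\Phi'/\Phi$ is decreasing, so $(\log G_n)'\ge\Phi'(3)/\Phi(3)$ there. Hence $(y_{(i)}-q_{n,i})^2\le Cb/i$.

These terms sum to at most $Cb\log T$. Indices below $100b$ contribute at most $400bR^2$. The upper half of the indices follows by reflection. □

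### D.3. A generator that sees the values

Let $D=d-1$ and $A=C_0\log^2T$, where $C_0$ is a sufficiently large universal constant. Put

$$M=\min\{(k/D)^{1/3},\sqrt D\},\qquad L=\lfloor M/A\rfloor.$$

Note that $\sqrt{MkD}=\Psi(D,k)\ge\Psi(d,k)/2$. If $L=0$, then $\Psi(D,k)\le\sqrt{AdT}$, and Theorem 2 follows from (6). Assume from now on that $L\ge1$, and set

$$\tau=\lfloor k/L\rfloor,\qquad s^2=\frac L\tau,\qquad a^2=\frac1{ALs^2},\qquad\varepsilon=as^2\sqrt D=\sqrt{\frac D{A\tau}}.$$

From $L^3\le k/(DA^3)$, $L\le\sqrt D/A$ and $\tau\ge k/(2L)$, we obtain

$$D\ge A^2,\quad\tau\ge2D,\quad s^2D\le\frac2{A^3},\quad L\varepsilon\le\frac2{A^2},\quad\varepsilon\ge s\sqrt A.\tag{8}$$

**Objective.** Write $x=(x^0,x')\in\mathbb R\times\mathbb R^D$, and let

$$f(x)=x^0/2+\langle\vartheta,x'\rangle,\qquad\vartheta\sim\mathcal N(0,s^2I).$$

**Proposals.** There are $L$ stages of $\tau$ rounds. Let $\mathcal G_j$ consist of the selector's randomness and all evaluations, indices and vectors from before stage $j$. We verify below that $\vartheta\mid\mathcal G_j\sim\mathcal N(m_j,\Sigma_j)$.

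At the start of stage $j$, draw a uniform index $\iota_j\in[D]$ and independent $z_j\sim\mathcal N(0,I)$. Set

$$u_{j,\iota_j}=a(\vartheta-m_j)+z_j.$$

For $i\ne\iota_j$, draw independent decoys $u_{j,i}\sim\mathcal N(0,I+a^2\Sigma_j)$. In the first $D$ rounds of the stage, propose in index order

$$x_{j,i}=\Big(10j\varepsilon,\ \frac{u_{j,i}}{2\|u_{j,i}\|}\Big).$$

In all other rounds, including those after stage $L$, repeat an earlier proposal. By (8), all proposals lie in the unit ball. We call $x_{j,\iota_j}$ the *planted* candidate.

**Posterior.** The vector $u_{j,\iota_j}+am_j=a\vartheta+z_j$ is a linear Gaussian observation of $\vartheta$. Given the past, the indices, decoys and selector's choices carry no further information about $\vartheta$. By induction, the posterior is Gaussian, with

$$\Sigma_j^{-1}=\big(s^{-2}+(j-1)a^2\big)I+\sum_{t\le(j-1)\tau}x_t'x_t'^\top,$$

$$m_j=\Sigma_j\Big[a\sum_{i<j}(u_{i,\iota_i}+am_i)+\sum_{t\le(j-1)\tau}x_t'\,(y_t-x_t^0/2)\Big].\tag{9}$$

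In particular, $\Sigma_j\preceq s^2I$ and

$$\operatorname{tr}\Sigma_j^{-1}\le\frac D{s^2}\Big(1+\frac1A+\frac{L^2}{4D}\Big)\le\frac{2D}{s^2}.$$

By Cauchy–Schwarz, $\operatorname{tr}\Sigma_j\ge s^2D/2$.

**Lemma 11.** *For every selector, with probability at least $0.95$, both $\|\vartheta\|\le1/2$ and the loss is at least $L\tau\varepsilon/320$.*

*Proof. The planted candidate is better.* Let $e_j=\vartheta-m_j$ and $b=4\sqrt{\log T}$. Let $\mathcal E$ be the event that, for all $j$ and $i$,

$$\|\vartheta\|\le2s\sqrt D,\qquad\tfrac12s\sqrt D\le\|e_j\|\le2s\sqrt D,\qquad|\langle m_j,e_j\rangle|\le bs\|m_j\|,$$

$$\tfrac12\sqrt D\le\|u_{j,i}\|\le2\sqrt D,\qquad\Big\|\sum_iu_{j,i}u_{j,i}^\top\Big\|\le18D,$$

$$|\langle\vartheta,z_j\rangle|\le b\|\vartheta\|,\qquad|\langle\vartheta,u_{j,i}\rangle|\le2b\|\vartheta\|\quad(i\ne\iota_j).$$

Given $\mathcal G_j$, we have $e_j\sim\mathcal N(0,\Sigma_j)$. The $u_{j,i}$ are then i.i.d. centered Gaussians with covariance between $I$ and $2I$, and $z_j$ and the decoys are independent of $\vartheta$.

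Each inner-product condition therefore fails with probability at most $2T^{-8}$. Each norm condition fails with probability at most $2e^{-cD}$, by Gaussian concentration. For the matrix norm we use that a standard Gaussian $D\times D$ matrix has norm at most $3\sqrt D$ with probability at least $1-e^{-D/2}$. There are $O(T)$ conditions and $T\ge D\ge A^2$, so $\mathbb P(\mathcal E)\ge0.99$ for large $C_0$.

On $\mathcal E$, (8) gives $\|\vartheta\|\le1/2$. Also $\|m_j\|\le4s\sqrt D$, so

$$s^2D/8\le\|e_j\|^2+\langle m_j,e_j\rangle=\langle\vartheta,e_j\rangle\le4s^2D.$$

By (8), $4bs\le\varepsilon/80$. Since $\langle\vartheta,u_{j,\iota_j}\rangle=a\langle\vartheta,e_j\rangle+\langle\vartheta,z_j\rangle$, we obtain

$$f(x_{j,\iota_j})-5j\varepsilon\in[\varepsilon/40,\ 5\varepsilon],\qquad|f(x_{j,i})-5j\varepsilon|\le\varepsilon/80\quad(i\ne\iota_j).$$

Candidates from earlier stages have value at most $5j\varepsilon$. During stage $j$, the planted candidate thus beats every other pool point by at least $\varepsilon/80$.

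*The planted candidate is rarely selected.* Given $\mathcal G_j$, the law of $U_j=(u_{j,1},\dots,u_{j,D})$ does not depend on $\iota_j$. So $\iota_j$ is uniform given $(\mathcal G_j,U_j)$.

Put $\Sigma'=(\Sigma_j^{-1}+a^2I)^{-1}$. Given also $\iota_j=i$,

$$\vartheta\sim\mathcal N(m_j+a\Sigma'u_{j,i},\ \Sigma').$$

Hence $\vartheta^\circ=\vartheta-a\Sigma'u_{j,\iota_j}$ is independent of $\iota_j$ given $(\mathcal G_j,U_j)$.

Condition on $(\mathcal G_j,U_j,\vartheta^\circ)$. Stage $j$ is now an instance of Lemma 9 with $\Delta_i(x)=a\langle\Sigma'u_{j,i},x'\rangle$ and $\|x'\|=1/2$. If $U_j$ satisfies the matrix bound in $\mathcal E$, we may take $v=4.5a^2s^4$, so $\tau v=4.5/A$. In each round, the current planted candidate is then selected with probability at most

$$\frac1D+\frac12\sqrt{4.5/A}\le0.01.$$

Let $N$ count such rounds over all stages. Then $\mathbb E[N\mathbf 1_{\mathcal E}]\le0.01L\tau$. By Markov's inequality, $\mathcal E\cap\{N\le L\tau/4\}$ has probability at least $0.95$.

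Since $\tau\ge2D$, the current planted candidate is in the pool for at least $L\tau/2$ rounds. On the event above, at least $L\tau/4$ of these rounds each lose at least $\varepsilon/80$. □

### D.4. Proof of Theorem 2

It remains to replace values by ranks. Because $L\tau\le k$, the ranked context at the start of each stage lists all earlier evaluations. The generator can therefore compute $\Sigma_j$ and the numbers $q_{n,i}$ for $n=(j-1)\tau$.

Define $\widehat m_j$ by the recursion (9), with $\widehat m_i$ in place of $m_i$ and each $y_{(i)}$ replaced by $q_{n,i}$. The *ranked generator* acts as in Section D.3, but uses $\widehat m_j$ in place of $m_j$.

Regard both $m_j$ and $\widehat m_j$ as functions of $\vartheta$ and the transcript of indices, vectors and evaluations. Let $X$ have rows $x_t'$ for $t\le(j-1)\tau$. Then $\|\Sigma_jX^\top\|^2\le\|\Sigma_j\|\le s^2$, and $La^2\|\Sigma_j\|\le1/A$. On the event of Lemma 10,

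$$\|\widehat m_j-m_j\|\le\frac1A\max_{i<j}\|\widehat m_i-m_i\|+s\sqrt W.$$

Since $\widehat m_1=m_1=0$, induction gives $\|\widehat m_j-m_j\|\le2s\sqrt W$ for all $j$.

Consider an intermediate generator that uses $\widehat m_j$ when this last inequality holds and $m_j$ otherwise. We compare the joint laws of $\vartheta$ and the transcript under the three generators.

- The ranked and intermediate runs can be coupled to agree unless $\|\vartheta\|>1/2$ or the event of Lemma 10 fails in the ranked run. Their total variation distance is at most $0.02$.
- The intermediate generator differs from that of Section D.3 only in the conditional means of $L$ Gaussian vectors with identity covariance. Each mean moves by at most $2as\sqrt W$. By the chain rule, the KL divergence is at most $2La^2s^2W=2W/A$. For large $C_0$, the total variation distance is at most $\sqrt{W/A}\le0.05$.

The event of Lemma 11 therefore has probability at least $1/2$ under the ranked generator. Hence some fixed $\vartheta$ with $\|\vartheta\|\le1/2$ satisfies

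$$R_{\rm sel}(T)\ge\frac{L\tau\varepsilon}{640}.$$

Its full parameter $\theta=(1/2,\vartheta)$ has norm less than $1$. Finally, $L\ge M/(2A)$ and $L\tau\ge k/2$ give

$$L\tau\varepsilon=\sqrt{\frac{L\cdot L\tau\cdot D}{A}}\ge\frac{\sqrt{MkD}}{2A}\ge\frac{\Psi(d,k)}{4C_0\log^2T}.$$

Taking the larger of this bound and (6) proves the theorem. □

### D.5. Summary and implications

The prior and the ranked generator above do not depend on the selector, and the loss is nonnegative. When $L\ge1$, the lower bound therefore also holds on average under a Gaussian process prior known to the selector. This prior has information gain at most $d\log(1+T)$.

For $k=T=\lceil d^{5/2}\rceil$ and large $d$, the Bayesian selection error of every acquisition rule thus exceeds $\sqrt{T\Gamma_T}$ by a factor $\widetilde\Omega(d^{1/4})$. With long contexts, the assumption that the surrogate shares the generator's information cannot be dropped from the bound of Sharma et al., even when the surrogate's prior is the true law of the objective.
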